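# A short proof that dependent sensitivity indices bracket Shapley effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lamboni proved in 2026 that, for a model with non-independent inputs, the variance-based Shapley effect of each input lies between its main and total dependent sensitivity indices. This note gives a short, self-contained proof for any number of independent groups of dependent inputs. Every marginal contribution in the Shapley formula is the variance of a conditional expectation of a total sensitivity functional, and conditioning once more gives the first-order functional. Both inequalities follow by averaging over a random ordering of the inputs. No Hoeffding decomposition and no binomial summation is needed. The argument also identifies the cases of equality.

## 1. Introduction

Variance-based sensitivity analysis apportions the variance of an output $f(\mathbf X)$ among the inputs $X_1,\dots,X_d$. For independent inputs, the Hoeffding decomposition [1] leads to the main and total Sobol' indices $S_j$ and $S_{T_j}$ [2]. Owen [3] showed that the Shapley effects $Sh_j$ share each variance component equally among the inputs involved, so that $S_j\le Sh_j\le S_{T_j}$.

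Shapley effects remain meaningful for non-independent inputs [4, 5], but these bounds can then fail [6]. Another approach is to generate the inputs one after another from independent variables and to compute the Sobol' indices of those variables [7, 8]. Lamboni's dependent sensitivity indices (DSIs) average such indices over the possible sets of inputs generated before $X_j$. The main theorem of [9] (Theorem 3 there, with Theorem 2 as the one-group case) states that the main and total DSIs restore the bounds:
$$
DS_j\le Sh_j\le DS_{T_j}.
$$

The proof in [9], which appears to be the only one available, has three stages. It first rewrites each coalition in terms of the independent variables of all the groups, using identities from earlier work. It then compares sums of variance components in a Hoeffding decomposition. Finally, it reduces the Shapley weights to the DSI weights by the Vandermonde convolution and a generalized hockey-stick identity.

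This note replaces those stages with one identity between conditional expectations, proved directly, and one observation about random orderings. Both ideas have classical origins. For independent inputs, the identity is the key step of the martingale proof of the Efron–Stein inequality (see [10] and [11, Section 3.1]). The random-ordering form of the Shapley value is due to Shapley [12] and is used for Shapley effects in [4]. The contribution here is to show that the identity survives dependence within groups, and that the two ideas together give the whole theorem.

Section 2 recalls the definitions. Section 3 states the results, Section 4 illustrates them, and Section 5 concludes. Appendices A and B contain the complete proof of the main theorem.

## General notation

Let $\mathbf X=(X_1,\dots,X_d)$ be a random vector and let $Y:=f(\mathbf X)$ be real-valued with variance $0<\Sigma<\infty$. No density or smoothness is assumed. For $v\subseteq\{1,\dots,d\}$, the vector $\mathbf X_v$ collects the inputs indexed by $v$, and $\mathbf X_{\sim v}$ collects the others. Conditioning on $\mathbf X_\emptyset$ means taking the expectation. Functions are measurable, and relations between random variables hold almost surely.

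The inputs are partitioned into mutually independent groups, with arbitrary dependence inside each group. An input that is independent of all the others is treated as a group of size one. Throughout, $j$ is a fixed index, $\pi$ is its group and $n:=|\pi|$. Only the independence of $\mathbf X_\pi$ and $\mathbf X_{\sim\pi}$ will be used.

Besides the tower property, the proofs use two textbook facts.

- **(F1)** For square-integrable $A$, one has $\mathbb V[A]=\mathbb V\big[\mathbb E[A\mid B]\big]+\mathbb E\big[(A-\mathbb E[A\mid B])^2\big]$. Thus conditioning on $B$ cannot increase the variance, and it preserves the variance exactly when $A$ is a function of $B$.
- **(F2)** If $Z$ is independent of $\mathbf W$ and $\mathbf V$ is a function of $\mathbf W$, then $\mathbf W$ has the same conditional distribution given $(\mathbf V,Z)$ as given $\mathbf V$.

## 2. Formulation of the sensitivity indices

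### 2.1. Dependency models and equivalent representations

Given $u\subseteq\pi\setminus\{j\}$, list $\pi$ as $(i_1,\dots,i_n)$, with the elements of $u$ first and $j$ next. A dependency model (DM) generates the group in that order:
$$
X_{i_1}=Z_{i_1},\qquad X_{i_p}=r_p\big(X_{i_1},\dots,X_{i_{p-1}},Z_{i_p}\big),\quad p=2,\dots,n. \tag{1}
$$
Here the innovation variables $Z_{i_1},\dots,Z_{i_n}$ and the vector $\mathbf X_{\sim\pi}$ are mutually independent. Every distribution has such a model: take the $r_p$ to be conditional quantile functions and $Z_{i_2},\dots,Z_{i_n}$ uniform on $(0,1)$ (see [8, Section 2]). Substituting (1) into $f$ gives an equivalent representation of the output.

For each $u$, fix any such DM. Shapley effects depend only on $f$ and the distribution of $\mathbf X$, so when working with a given $u$ we may assume that $\mathbf X$ is generated by that DM. Put
$$
\mathbf W:=\big(\mathbf Z_{\pi\setminus\{j\}},\,\mathbf X_{\sim\pi}\big),
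$$
which is independent of $Z_j$. Reading (1) before, at and after the position of $j$ gives three properties:

- **(a)** $\mathbf X_u$ and $\mathbf X_{\sim\pi}$ are functions of $\mathbf W$;
- **(b)** $X_j$ is a function of $(\mathbf X_u,Z_j)$;
- **(c)** $Y=h(X_j,\mathbf W)$ for some function $h$.

### 2.2. Main and total dependent sensitivity indices

The first-order and total sensitivity functionals attached to $u$ are
$$
f^{fo}_{j|u}:=\mathbb E[Y\mid Z_j]-\mathbb E[Y],\qquad f^{tot}_{j|u}:=Y-\mathbb E[Y\mid\mathbf W].
$$
By independence, $\mathbb E[Y\mid \mathbf W]$ is the expectation of $Y$ over $Z_j$ alone. Let $\sigma^{fo}_{u,j}$ and $\sigma^{tot}_{u,j}$ be the variances of the two functionals. The DSIs are [9, Section 2.2]
$$
DS_j:=\frac1{n\Sigma}\sum_{u\subseteq\pi\setminus\{j\}}\binom{n-1}{|u|}^{-1}\sigma^{fo}_{u,j},
\qquad
DS_{T_j}:=\frac1{n\Sigma}\sum_{u\subseteq\pi\setminus\{j\}}\binom{n-1}{|u|}^{-1}\sigma^{tot}_{u,j}. \tag{2}
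$$
When $\pi=\{j\}$, one has $Z_j=X_j$ and $\mathbf W=\mathbf X_{\sim\{j\}}$. Then (2) is the definition given separately in [9] for an input independent of the others.

### 2.3. Shapley effects

The marginal contribution of $X_j$ to a coalition $v\subseteq\{1,\dots,d\}\setminus\{j\}$ is
$$
\Delta_j(v):=\mathbb V\big[\mathbb E[Y\mid\mathbf X_{v\cup\{j\}}]\big]-\mathbb V\big[\mathbb E[Y\mid\mathbf X_v]\big],
$$
and the Shapley effect of $X_j$ is [3, 5]
$$
Sh_j:=\frac1{d\,\Sigma}\sum_{v\subseteq\{1,\dots,d\}\setminus\{j\}}\binom{d-1}{|v|}^{-1}\Delta_j(v). \tag{3}
$$

## 3. Main results

### 3.1. Inequalities between the two types of indices

We first bound a single marginal contribution, and then the Shapley effect.

#### 3.1.1. Case of one coalition

**Theorem 1.** *Let $v\subseteq\{1,\dots,d\}\setminus\{j\}$ and $u:=v\cap\pi$. Then*
$$
\mathbb E\big[f^{tot}_{j|u}\mid\mathbf X_v,Z_j\big]=\mathbb E[Y\mid\mathbf X_{v\cup\{j\}}]-\mathbb E[Y\mid\mathbf X_v], \tag{4}
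$$
*and consequently*
$$
\sigma^{fo}_{u,j}\le\Delta_j(v)\le\sigma^{tot}_{u,j}. \tag{5}
$$

*Proof.* See Appendix A. $\square$

From left to right, the terms of (5) are the variances of $f^{tot}_{j|u}$ after conditioning on $Z_j$, after conditioning on $(\mathbf X_v,Z_j)$, and without conditioning. No DM is needed for the groups other than $\pi$.

#### 3.1.2. Average over all coalitions

**Theorem 2** (Lamboni [9, Theorems 2 and 3]). *Let $\mathbf X$ consist of any number of mutually independent groups. For every $j\in\{1,\dots,d\}$ and every choice of the DMs,*
$$
DS_j\le Sh_j\le DS_{T_j}.
$$

*Proof.* See Appendix B. $\square$

Taking $\pi=\{1,\dots,d\}$ gives the one-group case. Taking all groups of size one gives Owen's bounds.

**Remark.** Writing the DMs in the recursive form (1) loses no generality relative to [9]. The proof there starts from the identities $\mathbb E[Y\mid\mathbf V]=\mathbb E[Y\mid\mathbf X_v]$ and $\mathbb E[Y\mid\mathbf V,Z_j]=\mathbb E[Y\mid\mathbf X_{v\cup\{j\}}]$, where $\mathbf V$ collects the independent variables that represent $\mathbf X_v$. In any representation satisfying these identities, let $\mathbf W$ collect all the independent variables except $Z_j$. Then (F2) gives (4) at once, with $(\mathbf V,Z_j)$ as the conditioning variables on the left, and the rest of the proof is unchanged.

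### 3.2. Sharpness of the inequalities

The next statement is not needed for Theorem 2, but it follows from the same argument.

**Corollary 1.**

1. *$Sh_j=DS_{T_j}$ if and only if $f^{tot}_{j|u}$ is a function of $(\mathbf X_u,Z_j)$ for every $u\subseteq\pi\setminus\{j\}$.*
2. *$Sh_j=DS_j$ if and only if $\mathbb E[f^{tot}_{j|u}\mid\mathbf X_u,\mathbf X_{\sim\pi},Z_j]$ is a function of $Z_j$ for every $u\subseteq\pi\setminus\{j\}$.*

*Proof.* Appendix B averages (5) with positive weights, so a bound is attained exactly when it is attained for every $v$. Fix $u$ and consider the coalitions with $v\cap\pi=u$.

By (F1), the upper bound in (5) is attained exactly when $f^{tot}_{j|u}$ is a function of $(\mathbf X_v,Z_j)$. If this holds for the smallest coalition, $v=u$, it holds for all of them.

Likewise, the lower bound is attained exactly when $\mathbb E[f^{tot}_{j|u}\mid\mathbf X_v,Z_j]$ is a function of $Z_j$. If this holds for the largest coalition, which contains every index outside $\pi$, it holds for all of them by the tower property. $\square$

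In particular, let $f$ be linear and $\mathbf X$ Gaussian with a nonsingular covariance matrix, and use the usual linear DMs given by Cholesky factors. Then $Y$ is affine in $(Z_j,\mathbf W)$, so $f^{tot}_{j|u}$ is a multiple of $Z_j-\mathbb E[Z_j]$ and both conditions hold. This recovers the equalities $DS_j=Sh_j=DS_{T_j}$ recalled in [9, Theorem 1], so both bounds are sharp.

## 4. An analytical example

Consider $Y=X_1+X_2X_3$, a model studied in [6, Section 3.5]. The inputs are jointly Gaussian with zero means and unit variances. The pair $(X_1,X_3)$ has correlation $\rho\in(-1,1)$ and is independent of $X_2$. Then $\Sigma=2$. Take $j=1$, so that $\pi=\{1,3\}$, and use standard Gaussian innovations.

For $u=\emptyset$, the DM is $X_1=Z_1$, $X_3=\rho X_1+\sqrt{1-\rho^2}\,Z_3$, which gives $f^{tot}_{1|\emptyset}=Z_1(1+\rho X_2)$. For $u=\{3\}$, it is $X_3=Z_3$, $X_1=\rho X_3+\sqrt{1-\rho^2}\,Z_1$, which gives $f^{tot}_{1|\{3\}}=\sqrt{1-\rho^2}\,Z_1$. Conditioning these two functionals yields Table 1.

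| $v$ | Weight in (3) | $u=v\cap\pi$ | $\sigma^{fo}_{u,1}$ | $\Delta_1(v)$ | $\sigma^{tot}_{u,1}$ |
|---|---|---|---|---|---|
| $\emptyset$ | $1/3$ | $\emptyset$ | $1$ | $1$ | $1+\rho^2$ |
| $\{2\}$ | $1/6$ | $\emptyset$ | $1$ | $1+\rho^2$ | $1+\rho^2$ |
| $\{3\}$ | $1/6$ | $\{3\}$ | $1-\rho^2$ | $1-\rho^2$ | $1-\rho^2$ |
| $\{2,3\}$ | $1/3$ | $\{3\}$ | $1-\rho^2$ | $1-\rho^2$ | $1-\rho^2$ |

*Table 1. The terms of (5) for the input $X_1$.*

The weights attached to each $u$ add up to $1/2$, its weight in (2). Averaging the last three columns and dividing by $\Sigma$ gives
$$
DS_1=\frac12-\frac{\rho^2}4,\qquad Sh_1=\frac12-\frac{\rho^2}6,\qquad DS_{T_1}=\frac12.
$$
The value of $Sh_1$ agrees with [6], and both inequalities are strict when $\rho\neq0$.

## 5. Conclusion

The inequalities $DS_j\le Sh_j\le DS_{T_j}$ hold because conditioning cannot increase variance and because a uniformly random ordering of all the inputs orders each group uniformly. One argument covers independent inputs, a single dependent group and several groups, and it determines when each bound is attained. The derivative-based upper bounds on $DS_{T_j}$ in [9] are separate results and have not been revisited here.

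## Appendix A. Proof of Theorem 1

Since $v\cap\pi=u$, property (a) shows that $\mathbf X_v$ is a function of $\mathbf W$, and property (b) shows that $\mathbf X_{v\cup\{j\}}$ is a function of $(\mathbf X_v,Z_j)$. By (F2), the conditional distribution of $\mathbf W$ given $(\mathbf X_v,Z_j)$ is its conditional distribution $\mu(\cdot\mid\mathbf X_v)$ given $\mathbf X_v$. Using (c), we get
$$
\mathbb E[Y\mid\mathbf X_v,Z_j]=\int h(X_j,\mathbf w)\,\mu(d\mathbf w\mid\mathbf X_v)=\mathbb E[Y\mid\mathbf X_{v\cup\{j\}}].
$$
The last equality is the tower property, since the integral is a function of $\mathbf X_{v\cup\{j\}}$. Again by (F2) and the tower property,
$$
\mathbb E\big[\mathbb E[Y\mid\mathbf W]\mid\mathbf X_v,Z_j\big]=\mathbb E\big[\mathbb E[Y\mid\mathbf W]\mid\mathbf X_v\big]=\mathbb E[Y\mid\mathbf X_v].
$$
Subtracting the second display from the first gives (4).

Let $D$ denote either side of (4). It is centred, so (F1) with $A=\mathbb E[Y\mid\mathbf X_{v\cup\{j\}}]$ and $B=\mathbf X_v$ gives $\mathbb V[D]=\Delta_j(v)$. Since $Z_j$ is independent of $\mathbf W$,
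$$
\mathbb E[D\mid Z_j]=\mathbb E\big[f^{tot}_{j|u}\mid Z_j\big]=\mathbb E[Y\mid Z_j]-\mathbb E[Y]=f^{fo}_{j|u}.
$$
Thus $f^{fo}_{j|u}$ is a conditional expectation of $D$, and $D$ is a conditional expectation of $f^{tot}_{j|u}$. Now (F1) gives (5). $\square$

## Appendix B. Proof of Theorem 2

Order $\{1,\dots,d\}$ uniformly at random, and let $P$ be the set of indices that precede $j$. By symmetry, the induced ordering of $\pi$ is uniform too. Counting orderings of each of the two sets gives, for $v\subseteq\{1,\dots,d\}\setminus\{j\}$ and $u\subseteq\pi\setminus\{j\}$,
$$
\mathbb P(P=v)=\frac{|v|!\,(d-1-|v|)!}{d!}=\frac1d\binom{d-1}{|v|}^{-1},
\qquad
\mathbb P(P\cap\pi=u)=\frac1n\binom{n-1}{|u|}^{-1}.
$$
These are the weights in (3) and (2). Apply (5) with $v=P$ and average over the ordering:
$$
\Sigma\, DS_j=\mathbb E\big[\sigma^{fo}_{P\cap\pi,\,j}\big]\;\le\;\mathbb E\big[\Delta_j(P)\big]=\Sigma\,Sh_j\;\le\;\mathbb E\big[\sigma^{tot}_{P\cap\pi,\,j}\big]=\Sigma\,DS_{T_j}.\qquad\square
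$$
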